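\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Bs}{\mathcal{B}_s}
\newcommand{\Bl}{\mathcal{B}_l}
\newcommand{\sw}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{\bf Sharp Design-Based Coverage Bounds for the H\'ajek Estimator in Arbitrarily Stratified Cluster Randomized Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stratified cluster randomized trials can be analyzed with the H\'ajek estimator and a design-based standard error. Wang and Hansen (2024) showed that their standard error is asymptotically conservative, assuming overlap, fourth moments, and either many comparable strata or a fixed number of large ones. We prove an inequality that holds in every stratified trial, with none of these assumptions. The coverage of the Wald interval falls below its nominal level by at most $C(\Lambda+\eta)$. Here $\Lambda$ is the truncated third-moment ratio of the linearized point estimator, $\eta$ accounts for its random denominators, and $C$ depends only on the level. Neither term can be reduced in order. When cluster sizes are matched within strata, $\eta=0$, and the bound is unaffected by effect heterogeneity so large that the variance estimator has no deterministic limit. The main step is to bound the variance estimator from below, at every assignment, by a stable and exactly unbiased statistic. We also show that $\Lambda\to0$ is necessary and sufficient for the linearized estimator to be asymptotically normal with a conservative variance estimator. Under overlap, its normality alone implies conservativeness.
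\end{abstract}

\noindent{\it Keywords:} Berry--Esseen bound, fine stratification, heterogeneous treatment effect, Lindeberg condition, Stein's method

\section{Introduction}

Cluster randomized trials are often stratified, and their strata need not resemble one another. One trial may contain matched pairs, a district in which a single school out of many is treated, and a large block that holds most of the sample. When cluster sizes vary within small strata, averaging stratum-level contrasts can be inconsistent for the sample average treatment effect (SATE). \citet{WH} therefore recommend the H\'ajek estimator, and they give it a variance estimator that can be computed for strata of all sizes.

Their guarantees cover fewer trials than their formula does. Assignment probabilities must stay away from zero and one, and fourth moments must be bounded. Either every stratum is negligible, or there are finitely many strata and all of them grow. A stratum with one treated cluster must have bounded size. The conclusions are limits, so they do not quantify the loss of coverage in a finite trial.

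Several of these restrictions come from the usual route to validity, which shows that the variance estimator is biased upward and then that it concentrates around its mean. The second step constrains the individual treatment effects. Coverage, however, requires only that the variance estimator is rarely too small. We show that each of its terms can be shrunk by a deterministic factor so that the sum is exactly unbiased, and so that its fluctuations are governed by the same quantities as those of the point estimator. The shrunken statistic is used only in the proofs; the reported interval does not change.

In this paper, we use this lower bound to prove a finite-sample coverage inequality for arbitrary strata, assignment probabilities, cluster sizes and potential outcomes (Theorem~\ref{thm:main}). Both of its terms have the best possible order. In regular trials with $n$ clusters it gives the rate $n^{-1/2}$ under third moments. It leads to a limit theorem under weaker hypotheses than those of \citet{WH}, with no distinction between asymptotic regimes (Theorem~\ref{thm:asym}). We then prove that the Lindeberg condition in that theorem is necessary (Theorem~\ref{thm:iff}).

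The results apply to any stratified experiment with unit weights. With equal weights, they cover the stratified Neyman interval and the usual interval for matched pairs.

\section{Background and framework}

\subsection{Related work}

For stratified sampling of a single outcome, \citet{BF} derive normality and consistent variance estimation from a Lindeberg condition. Necessity of that condition in simple random sampling is due to \citet{Hajek}, and \citet{Tuv} gives a Lindeberg theorem for stratified permutations. Design-based limit theory for experiments includes \citet{LD}, \citet{Fogarty}, \citet{LY} and, for clustered trials with a few large blocks, \citet{Schochet}. \citet{PM} combine variance estimators across large and small strata. \citet{Bai} study a class of upward-biased estimators for fine strata of a common size, and prove concentration under a fourth-moment condition. \citet{CKW} find the limit law of the studentized statistic when a few units dominate the outcome variation. Their work is the closest precedent we know for inference with a variance estimator that does not concentrate.

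A second strand concerns rates. \citet{TYD} extend the Berry--Esseen bound of \citet{Bolthausen} to arbitrary stratifications. Their statistic is linear and is divided by its true standard deviation. \citet{SD} give Berry--Esseen bounds for completely randomized experiments with many arms. Optimal-order bounds for Student's statistic are known for independent centered variables \citep{BBG} and for one simple random sample \citep{Bloznelis}. In those problems the variance estimator has no component due to effect heterogeneity. Finite-sample validity can also be obtained from concentration inequalities for bounded outcomes \citep{Freidling,Sandoval}, at the price of changing the interval. We keep the Wald interval and show that, apart from the ratio term $\eta$, its undercoverage obeys a bound of the same form as that of \citet{TYD} for known variance.

Our proofs use Stein's method with exchangeable pairs \citep{CGS}. We adapt the randomized concentration inequalities of \citet{CS} and \citet{SZ} to stratified assignment, and apply them conditionally on a swapped pair, as \citet{CF} and \citet{TYD} do for linear statistics.

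\subsection{Notation and assumptions}

There are $n$ clusters in $B\ge1$ strata. Stratum $b$ has $n_b$ clusters, of which a simple random sample of $n_{b1}\ge1$ is treated and $n_{b0}=n_b-n_{b1}\ge1$ are controls. Strata are randomized independently. Let $Z_i$ be the treatment indicator, and put
\[
\pi_{iz}=\pi_{bz}=n_{bz}/n_b\quad(i\in b),\qquad m_b=\min(n_{b1},n_{b0}),\qquad k_b=n_{b1}n_{b0}/n_b\in[m_b/2,m_b].
\]
Cluster $i$ has fixed potential outcomes $y_{i1},y_{i0}$ and a weight $w_i>0$, typically proportional to its size. We scale the weights so that $\sum_iw_i=1$, and write $W_b=\sum_{i\in b}w_i$. For $c\in\mathbb{R}^n$, let $\bar c$ be the vector of its stratum means and let $c^\circ=c-\bar c$.

The SATE is $\tau=\rho_1-\rho_0$, where $\rho_z=\sum_iw_iy_{iz}$. Its H\'ajek estimator is $\hat\tau=\hat\rho_1-\hat\rho_0$, where
\[
\hat\rho_z=\frac1{\hat W_z}\sum_{i:Z_i=z}\frac{w_iy_{iz}}{\pi_{iz}},\qquad \hat W_z=\sum_{i:Z_i=z}\frac{w_i}{\pi_{iz}}.
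\]
Let $\hat\gamma_{bz}$ and $s_{bz}^2$ be the mean and sample variance of $w_i(y_{iz}-\hat\rho_z)$ in arm $z$ of stratum $b$. Split the strata in advance into sets $\Bl$ and $\Bs$, with $m_b\ge2$ on $\Bl$. The variance estimator of \citet{WH} is
\begin{equation}\label{eq:vhat}
\hat v=\sum_{b\in\Bl}n_b^2\Big(\frac{s_{b1}^2}{n_{b1}}+\frac{s_{b0}^2}{n_{b0}}\Big)+\sum_{b\in\Bs}n_b^2(\hat\gamma_{b1}-\hat\gamma_{b0})^2.
\end{equation}
They write the small-stratum term as an average of squared treated-control differences minus two within-arm mean squared deviations; expanding the squares gives the form above. Let $m_*=\max_{b\in\Bs}m_b$, with $m_*=1$ if $\Bs$ is empty. Their recommended choice is $\Bs=\{b:m_b=1\}$, for which $m_*=1$.

Put $\gamma_{iz}=w_i(y_{iz}-\rho_z)$ and $U_z=\sum_{i:Z_i=z}\gamma_{iz}/\pi_{iz}$, so that $\hat\rho_z-\rho_z=U_z/\hat W_z$. Define the \emph{scores} $a$ and the \emph{centered effects} $t$ by
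\[
a_i=\Big(\frac{\gamma_{i1}}{\pi_{i1}}+\frac{\gamma_{i0}}{\pi_{i0}}\Big)^{\!\circ},\qquad t_i=\gamma_{i1}-\gamma_{i0}=w_i(y_{i1}-y_{i0}-\tau).
\]
The linearization of $\hat\tau-\tau$ is $S=U_1-U_0=\sum_bS_b$, where $S_b=\sum_{i\in b}Z_ia_i$. Its variance is
\[
\sigma^2=\sum_b\sigma_b^2,\qquad \sigma_b^2=\frac{k_b}{n_b-1}\sum_{i\in b}a_i^2.
\]
Our only standing assumption on the outcomes is $\sigma>0$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

\section{Inconsistency of the variance estimator}

The scores determine the law of $S$, but they place no restriction on the centered effects. Given any $a=a^\circ$ and any $t$ with $\sum_it_i=0$, one can take $\gamma_{i1}=\pi_{i1}\{t_i+\pi_{i0}(a_i+c)\}$ and $\gamma_{i0}=\gamma_{i1}-t_i$, with the constant $c$ chosen to make $\sum_i\gamma_{i1}=0$. Since $\hat v$ does depend on $t$, it can be unstable while the point estimator is well behaved.

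\begin{proposition}\label{prop:unstable}
Take equal weights and $K$ pairs, each with one cluster having $y_{i1}=y_{i0}=1$ and one having $y_{i1}=y_{i0}=-1$. Add a stratum in $\Bl$ with four clusters, two of them treated, where $y_{i1}=-y_{i0}$ equals $\sqrt K$ for two clusters and $-\sqrt K$ for the others. As $K\to\infty$, $(\hat\tau-\tau)/\sigma$ is asymptotically standard normal, and $\hat v/\sigma^2$ converges in law to a variable equal to $1$ with probability $1/3$ and to $3$ with probability $2/3$.
\end{proposition}

Here $\hat v$ is not ratio consistent for any deterministic sequence, but the Wald interval is asymptotically valid. The instability caused by the effects only raises $\hat v$ above $\sigma^2$. The next section shows that this is a general phenomenon.

\section{Design-based inference under arbitrary stratification}

\subsection{Two error terms}

Let $\psi(u)=\min(u^2,|u|^3)$, and define
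\begin{equation}\label{eq:terms}
\Lambda=\sum_{i=1}^n\pi_{i1}\pi_{i0}\,\psi(a_i/\sigma),\qquad \eta=\frac{\kappa\omega}{\sigma},
\end{equation}
where $\kappa^2=\var(\hat W_1-\hat W_0)$ and $\omega^2=\var U_1+\var U_0$.

The term $\Lambda$ involves the outcomes only through the scores. It is at most $\max_i|a_i|/\sigma$. Since $\sum_i\pi_{i1}\pi_{i0}a_i^2\le\sigma^2$, along a sequence of trials $\Lambda\to0$ is equivalent to the Lindeberg condition
\[
\sigma^{-2}\sum_i\pi_{i1}\pi_{i0}a_i^2\,\I\{|a_i|>\epsilon\sigma\}\to0\quad\text{for every }\epsilon>0.
\]
This condition concerns individual clusters, so a single stratum may carry most of the variance.

The term $\eta$ measures the error of linearizing a ratio. It is zero if the weights are constant within strata. It is at most $\kappa$ if the weighted potential outcomes have a nonnegative pooled within-stratum covariance, in the sense that $\cov(U_1,U_0)\le0$. In all cases $\kappa\le\sqrt2\,\eta$, because $\sigma^2\le2\omega^2$.

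\subsection{An unbiased lower bound for the variance estimator}

For $X\in\mathbb{R}^n$, define the random quadratic form $Q(X)=\sum_bQ_b(X)$ by
\[
Q_b(X)=\Big(\sum_{i\in b}X_i\Big)^2\quad(b\in\Bs),\qquad
Q_b(X)=\sum_{z=0,1}\frac1{n_{bz}-1}\sum_{\substack{i<j\text{ in }b\\Z_i=Z_j=z}}(X_i-X_j)^2\quad(b\in\Bl).
\]
Put $\xi_i=(Z_i-\pi_{i1})a_i$ and $V(t)=Q(t+\xi)$. At the true centered effects, $V(t)$ is \eqref{eq:vhat} with $\rho_z$ in place of $\hat\rho_z$; see Section~\ref{sec:conv}. The following result holds for every vector $t$.

\begin{proposition}\label{prop:minorant}
For every $t\in\mathbb{R}^n$ there is a function $Y$ of the assignment such that
\[
0\le Y\le V(t)\ \text{ at every assignment},\qquad \E Y=\sigma^2,\qquad \E|Y/\sigma^2-1|\le C\Lambda^{2/3},
\]
where $C$ depends only on $m_*$.
\end{proposition}

The construction is simplest for $b\in\Bs$. That stratum contributes $(\mu_b+S_b)^2$ to $V(t)$, where $\mu_b=\sum_{i\in b}t_i$. After multiplication by $\sigma_b^2/(\sigma_b^2+\mu_b^2)$, the contribution has mean $\sigma_b^2$ and is at most $\sigma_b^2+S_b^2$, however large $\mu_b$ is. For $b\in\Bl$ we use a separate factor for each pair of clusters.

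\subsection{Coverage in finite samples}

\begin{theorem}\label{thm:main}
For each $x\ge0$ there is a constant $C$, depending only on $x$ and $m_*$, such that in every stratified trial with $\sigma>0$,
\begin{equation}\label{eq:main}
\P\big(\hat\tau-\tau>x\sqrt{\hat v}\big)\le1-\Phi(x)+C(\Lambda+\eta).
\end{equation}
If $y_{i1}-y_{i0}$ is constant, this probability is also at least $1-\Phi(x)-C(\Lambda+\eta+q)$, where $q^2=\sum_{b\in\Bs}W_b^2$. Both statements hold with $\tau-\hat\tau$ in place of $\hat\tau-\tau$.
\end{theorem}

For the recommended variance estimator, Theorem~\ref{thm:main} gives
\[
\P\big(|\hat\tau-\tau|\le z_{1-\alpha/2}\sqrt{\hat v}\big)\ge1-\alpha-C_\alpha(\Lambda+\eta),
\]
with $C_\alpha$ depending on $\alpha$ alone. If the weights are constant within strata, the right side is the same for all centered effects $t$. If all weights and all stratum sizes are equal and every stratum is in $\Bs$, the estimator of \citet{Imai} is $B\hat v/(B-1)$, so \eqref{eq:main} holds for it too.

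\begin{remark}
Suppose a common fraction $\pi\le1/2$ of each stratum is treated, $n\max_iw_i$ and $n^{-1}\sum_i|y_{iz}|^3$ are bounded, and $n\pi\sigma^2$ is bounded away from zero. Then $\sum_i|a_i|^3=O(n^{-2}\pi^{-3})$, and $\kappa^2$ and $\omega^2$ are $O\{(n\pi)^{-1}\}$. The undercoverage is therefore $O\{(n\pi)^{-1/2}\}$ for any number and sizes of strata, including when $\pi\to0$.
\end{remark}

\subsection{Sufficient and necessary conditions in large samples}

Now consider any sequence of trials with $m_*$ bounded. Let $h_b^2=\sum_{i\in b}(t_i^\circ)^2/(n_b-1)$ and $\theta^2=\sum_{b\in\Bs}\mu_b^2+\sum_{b\in\Bl}n_bh_b^2$. Then $\E V(t)=\sigma^2+\theta^2$, and $\theta=0$ under a constant effect.

\begin{theorem}\label{thm:asym}
Suppose $\Lambda+\eta\to0$.
\begin{enumerate}
\item[(a)] $(\hat\tau-\tau)/\sigma\xrightarrow{d}\mathcal N(0,1)$, and $\P\{\hat v<(1-\epsilon)\sigma^2\}\to0$ for every $\epsilon>0$.
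\item[(b)] If also $q\to0$ and $\max_{b\in\Bl}h_b^2=o(\sigma^2+\theta^2)$, then $\hat v/(\sigma^2+\theta^2)\xrightarrow{p}1$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rmk:compare}
The hypotheses of Theorems 1 and 2 of \citet{WH}, taken together, imply those of both parts of Theorem~\ref{thm:asym}. Their conclusions about $\hat\tau$ and $\hat v$ follow from (a) and (b).
\end{remark}

The condition on $\Lambda$ cannot be weakened.

\begin{theorem}\label{thm:iff}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\Lambda\to0$.
\item[(ii)] $S/\sigma\xrightarrow{d}\mathcal N(0,1)$, and $\P\{V(t)<(1-\epsilon)\sigma^2\}\to0$ for every $\epsilon>0$ and every sequence of vectors $t$.
\item[(iii)] Statement (ii) holds for $t=0$, that is, under a constant effect.
\item[(iv)] $S/\sigma\xrightarrow{d}\mathcal N(0,1)$ and $\max_b\sigma_b^2/(m_b\sigma^2)\to0$.
\end{enumerate}
If the $\pi_{bz}$ are bounded away from zero, each is equivalent to $S/\sigma\xrightarrow{d}\mathcal N(0,1)$ alone.
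\end{theorem}

The equivalence of (i) and (iv) is a Lindeberg--Feller statement of the kind studied by \citet{Hajek} and \citet{BF}. What we add is the link to conservativeness under all effects. Since $\eta\to0$ implies $\hat\tau-\tau=S+o_p(\sigma)$, the theorem has a simple consequence. Under overlap and $\eta\to0$, the Wald interval is asymptotically valid whenever $(\hat\tau-\tau)/\sigma$ is asymptotically standard normal.

\subsection{Sharpness of the coverage bound}

\begin{proposition}\label{prop:sharp}
Fix $x>0$, and let $p=\P(\hat\tau-\tau>x\sqrt{\hat v})-\{1-\Phi(x)\}$.
\begin{enumerate}
\item[(a)] There is a sequence of paired trials with equal weights and no effects in which $\eta=0$, $\Lambda\to0$ and $\liminf p/\Lambda\ge2\varphi(x)$.
\item[(b)] For each $\beta>0$ there is a sequence of paired trials, with bounded outcomes and cluster sizes in the ratio $1:2:3$, in which $\Lambda\to0$, $\kappa\to0$, $\eta\to\sqrt2\beta$ and
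\[
\frac{\hat\tau-\tau}{\sqrt{\hat v}}\xrightarrow{d}\frac{G_1+\beta G_2^2}{(1+\beta^2G_2^2)^{1/2}},
\]
with $G_1,G_2$ independent standard normal. As $\beta\to0$, $\lim p=\beta\varphi(x)+O(\beta^2)$, and the limiting two-sided noncoverage exceeds $2\{1-\Phi(x)\}$ by $2x\varphi(x)\beta^2+O(\beta^3)$.
\end{enumerate}
\end{proposition}

Thus neither term in \eqref{eq:main} can be replaced by one of smaller order. Part (b) also shows that $\eta$ cannot be replaced by $\kappa$. With unequal cluster sizes, the interval can undercover in the limit even though outcomes are bounded, both denominators are consistent and the linearized estimator is asymptotically normal.

\section{Discussion}

Two quantities control the undercoverage of the H\'ajek Wald interval. One is the influence of individual clusters on the linearized estimator. The other is the error of linearization, which comes from size imbalance within strata. No separate condition is needed for variance estimation, and the number and sizes of the strata matter only through these two quantities.

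The results have limits. We have not computed the constant in Theorem~\ref{thm:main} or shown that it is uniform in $x$. Both $\Lambda$ and $\eta$ depend on unobserved outcomes, so the bound does not certify coverage from the data. Theorem~\ref{thm:iff} shows that $\Lambda\to0$ is necessary for normality and conservativeness together; an interval may still cover when it fails. We have not treated the score test or the covariate-adjusted estimator of \citet{WH}.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Notation for the proofs}\label{sec:conv}

Except in the proofs of Propositions~\ref{prop:unstable} and \ref{prop:sharp}, we scale the outcomes so that $\sigma=1$. The symbol $\lesssim$ denotes inequality up to a factor depending only on $x$ and $m_*$.

\subsection{The quadratic form}

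At each assignment, $\sqrt Q$ is a seminorm. It vanishes on vectors that, in every stratum, are constant on each arm and sum to zero. We have $\hat v=Q(\hat X)$ for $\hat X_i=(2Z_i-1)w_i(y_{iZ_i}-\hat\rho_{Z_i})/\pi_{iZ_i}$. Also,
\[
(2Z_i-1)\frac{\gamma_{iZ_i}}{\pi_{iZ_i}}=t_i+(Z_i-\pi_{i1})\Big(\frac{\gamma_{i1}}{\pi_{i1}}+\frac{\gamma_{i0}}{\pi_{i0}}\Big),
\]
and this vector differs from $t+\xi$ by a null vector of $Q$. Put $T=\hat\tau-\tau$, $\epsilon_z=\hat\rho_z-\rho_z$ and $X_i^{(z)}=\I\{Z_i=z\}w_i^\circ/\pi_{iz}$. The vector with entries $(2Z_i-1)\bar w_i\epsilon_{Z_i}/\pi_{iZ_i}$ is constant on arms and has stratum sums $TW_b$, so it differs from $T\bar w$ by a null vector. Hence
\begin{equation}\label{eq:plug}
\hat v=Q\big(t-T\bar w+\xi-\epsilon_1X^{(1)}+\epsilon_0X^{(0)}\big),\qquad Q(\bar w)=q^2.
\end{equation}

\subsection{Swaps}

Given $Z$ and a stratum $b$, choose a treated cluster $I$ and a control cluster $J$ uniformly from $b$, and exchange their assignments. The old and new assignments form an exchangeable pair. Unconditionally, $(I,J)$ is a uniform ordered pair of distinct clusters in $b$. For a function $G$ of the assignment, let $\Delta G$ be its new value minus its old value. For $\Psi$ depending on $(b,Z,I,J)$, define
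\[
\sw{\Psi}=\frac12\sum_bk_b\,\E\Psi,\qquad \sw{\Psi}_Z=\frac12\sum_bk_b\,\E(\Psi\mid Z),\qquad \|G\|^2=\E G^2+\sw{(\Delta G)^2}.
\]
If $L=\sum_iZ_ic_i$ with $c=c^\circ$, a swap in $b$ has $\E(\Delta L\mid Z)=-k_b^{-1}\sum_{i\in b}Z_ic_i$. Exchangeability then gives
\begin{equation}\label{eq:ibp}
\E(LG)=\sw{\Delta L\,\Delta G},\qquad \|L\|^2=2\var L.
\end{equation}
This applies to $S$, $U_z$ and $\hat W_z-1$. In particular, $\sw{(\Delta S)^2}=1$.

Define
\[
r_b^2=\frac1{n_b}\sum_{i\in b}a_i^2,\qquad A_b^2=\sum_{z=0,1}\frac1{n_{bz}}\sum_{i\in b:Z_i=z}a_i^2,\qquad e=|a_I|+|a_J|+r_b,\qquad \tilde e=e+A_b.
\]
Then $k_br_b^2\le\sigma_b^2\le2k_br_b^2$, $|S_b|\le m_bA_b$ and $\E A_b^2=2r_b^2$. By the triangle inequality, a swap in $b$ has $|\Delta A_b|\le|\Delta S|/\sqrt{k_b}\le\sqrt2|\Delta S|$, and other swaps leave $A_b$ unchanged. Therefore
\begin{equation}\label{eq:A}
\|A_b\|^2\le2r_b^2+\sigma_b^2/k_b\le4r_b^2.
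\end{equation}
The convex function $\chi(y)=\int_0^{|y|}\min(1,\sqrt u)\,du$ satisfies $\frac23\psi(u)\le\chi(u^2)\le\psi(u)$. By Jensen's inequality, $\psi(r_b)$ and $\E\psi(A_b)$ are $\lesssim n_b^{-1}\sum_{i\in b}\psi(a_i)$. Since $\psi(u+v)\le8\{\psi(u)+\psi(v)\}$ and $k_b/n_b=\pi_{b1}\pi_{b0}$,
\begin{equation}\label{eq:env}
\sw{\psi(\tilde e)}\lesssim\Lambda,\qquad \sw{e^2}\lesssim1.
\end{equation}

\subsection{A relabeling coupling}\label{sec:couple}

Fix distinct $i,j\in b$, and let $Z^*$ have the law of $Z$ given $Z_i=1$ and $Z_j=0$. This is also the law of $Z$ given $(I,J)=(i,j)$. Independently choose a uniform ordered pair $(i',j')$ of distinct clusters in $b$. Transpose the labels $i$ and $i'$, and then transpose the image of $j$ with $j'$. Given $(i',j')$, the resulting assignment is uniform subject to $Z_{i'}=1$ and $Z_{j'}=0$. Unconditionally it therefore has the law of $Z$. It is obtained from $Z^*$ by at most two swaps, both within $\{i,j,i',j'\}$.

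\section{Proofs}

\subsection{Proposition~\ref{prop:unstable}}

\begin{proof}
Here $n=2K+4$, $\rho_1=\rho_0=0$ and $T=S$. The scores are $\pm4/n$ in the pairs and zero in the last stratum. Thus $\sigma^2=16K/n^2$, and $S/\sigma$ is a standardized sum of $K$ independent signs. By \eqref{eq:plug}, the pairs contribute $\sum_{b\le K}(S_b-2S/n)^2=\sigma^2\{1+o_p(1)\}$ to $\hat v$. In the last stratum $t_i=\pm2\sqrt K/n$. That stratum contributes zero under the two assignments that put equal signs together, and $32K/n^2=2\sigma^2$ under the other four.
\end{proof}

\subsection{Proposition~\ref{prop:minorant}}

\subsubsection{A martingale lemma}

Part (a) below is a version of the inequality of \citet{vBE}.

\begin{lemma}\label{lem:mart}
Let $G,H$ be functions of the assignment.
\begin{enumerate}
\item[(a)] $\E\chi(G-\E G)\lesssim\sw{\chi(\Delta G)}$.
\item[(b)] If $|H|\le1$, then $|\cov(G,H)|\lesssim\sw{\chi(\Delta G)}+\sw{|\Delta H|^3}$.
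\item[(c)] If $|\Delta G|\le e^2$ for every swap, then $|\cov(G,H)|\lesssim\sw{e^2|\Delta H|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the strata in turn, and in stratum $b$ reveal the members $u_1,\dots,u_{m_b}$ of its smaller arm in random order. Let $d$ and $d'$ be the martingale differences of $G$ and $H$ at the step revealing $u_l$, and let $\mathcal F$ be the information after that step. Choose $u'$ uniformly from $b\setminus\{u_1,\dots,u_{l-1}\}$, and form $Z'$ by transposing the labels $u_l$ and $u'$. Given $\mathcal F$, $Z'$ has the conditional law that $Z$ had before the step. Hence $d=\E\{G(Z)-G(Z')\mid\mathcal F\}$, and likewise for $d'$.

If $u'$ is in the smaller arm, then $Z'=Z$. Conditionally on the opposite event, $(Z,Z')$ is a random swap in $b$. Since $m_b\le2k_b$, Jensen's inequality gives
\[
\sum\E\chi(d)\le4\sw{\chi(\Delta G)},\qquad \sum\E|d'|^3\le4\sw{|\Delta H|^3},
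\]
where the sums run over all steps.

For (a), the bound $|\chi'(u+v)-\chi'(u)|\le2\chi'(|v|)$ implies $\chi(u+v)\le\chi(u)+\chi'(u)v+2\chi(v)$. Apply this at each step; the linear terms have mean zero.

For (b), use $\cov(G,H)=\sum\E(dd')$ and $|d'|\le2$. According as $|d'|\le\sqrt{|d|}$ or not, $|dd'|$ is at most $3\chi(d)$ or $|d'|^3$.

For (c), $u'$ is uniform on at least $n_b/2$ clusters, so $|d|\lesssim a_{u_l}^2+r_b^2$. This bound is $\mathcal F$-measurable, and thus $\E|dd'|\lesssim\E\{(a_{u_l}^2+r_b^2)|H(Z)-H(Z')|\}\le\E(e^2|\Delta H|)$. Sum over the steps.
\end{proof}

\subsubsection{The proof of Proposition~\ref{prop:minorant}}

\begin{proof}
We construct $Y=\sum_bY_b$ with $0\le Y_b\le Q_b(t+\xi)$, $\E Y_b=\sigma_b^2$ and
\begin{equation}\label{eq:dY}
|\Delta Y|\lesssim\tilde e^{\,2}\quad\text{for every swap}.
\end{equation}
We read $0/0$ as $0$.

For $b\in\Bs$, set $\lambda_b=\sigma_b^2/(\sigma_b^2+\mu_b^2)$ and $Y_b=\lambda_b(\mu_b+S_b)^2$. The first two properties are immediate. A swap in $b$ has $\Delta Y=\lambda_b\Delta S(2\mu_b+2S_b+\Delta S)$. Since $2\lambda_b|\mu_b|\le\sigma_b\le\sqrt{2m_*}\,r_b$ and $|S_b|\le m_*A_b$, \eqref{eq:dY} follows.

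For $b\in\Bl$, write $p_b=\pi_{b1}\pi_{b0}$, $a_{ij}=a_i-a_j$ and $t_{ij}=t_i-t_j$. Define
\[
K_z(i,j)=\frac{p_ba_{ij}^2}{t_{ij}^2+p_ba_{ij}^2}\,\{t_{ij}+(z-\pi_{b1})a_{ij}\}^2,\qquad
Y_b=\sum_{z=0,1}\frac1{n_{bz}-1}\sum_{\substack{i<j\text{ in }b\\Z_i=Z_j=z}}K_z(i,j).
\]
Term by term, $0\le Y_b\le Q_b(t+\xi)$. We have
\[
\frac{\P(Z_i=Z_j=z)}{n_{bz}-1}=\frac{\pi_{bz}}{n_b-1},\qquad \sum_z\pi_{bz}\{t_{ij}+(z-\pi_{b1})a_{ij}\}^2=t_{ij}^2+p_ba_{ij}^2.
\]
So $\E Y_b=p_b\sum_{i<j}a_{ij}^2/(n_b-1)=\sigma_b^2$. The same identities give $\E Q_b(t+\xi)=\sigma_b^2+n_bh_b^2$. By Cauchy--Schwarz,
\[
K_z(i,j)\le a_{ij}^2\{p_b+(z-\pi_{b1})^2\}=(1-\pi_{bz})a_{ij}^2\le a_{ij}^2,
\]
whatever $t$ is. In arm $z$, a swap replaces the $n_{bz}-1$ terms that pair the departing cluster with a remaining cluster $l$ by the terms that pair the arriving cluster with $l$. Each such term is at most $2(a_I^2+a_J^2+a_l^2)$. As $n_{bz}/(n_{bz}-1)\le2$, this proves \eqref{eq:dY}.

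Lemma~\ref{lem:mart}(a), \eqref{eq:env} and \eqref{eq:dY} now give
\begin{equation}\label{eq:Y}
\E\chi(Y-1)\lesssim\sw{\chi(\Delta Y)}\lesssim\Lambda.
\end{equation}
Finally, $\E|Y-1|\le2$, so Jensen's inequality yields $(\E|Y-1|)^{3/2}\lesssim\chi(\E|Y-1|)\lesssim\Lambda$.
\end{proof}

\subsection{Theorem~\ref{thm:main}}

In the next two lemmas, $Y$ is any function of the assignment that has mean one and satisfies \eqref{eq:dY}, and hence \eqref{eq:Y}. Put
\[
g(y)=\sqrt{\min\{4,\max(y,1/4)\}}-1,\qquad R=-xg(Y),\qquad F=S+R.
\]
The function $g$ is $1$-Lipschitz, $|g(y)|\le\min(1,|y-1|)$, and $|g(y)-(y-1)/2|\lesssim\chi(y-1)$. Thus $|R|\le x$ and $|\Delta R|\lesssim\min(1,\tilde e^{\,2})$. By \eqref{eq:env}, for some $C_1\lesssim1$,
\begin{equation}\label{eq:dR}
\sw{|\Delta S|\,|\Delta R|}\lesssim\Lambda,\qquad|\Delta F|\le C_1\tilde e.
\end{equation}
We also use
\[
\Gamma=\sw{(\Delta S)^2}_Z=\sum_b\frac1{2n_b}\sum_{i,j\in b}Z_i(1-Z_j)(a_i-a_j)^2.
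\]
It has mean one. A swap affects only the terms involving $I$ or $J$, so
\begin{equation}\label{eq:dG}
|\Delta\Gamma|\le\frac1{2n_b}\sum_{l\in b}\{(a_I-a_l)^2+(a_J-a_l)^2\}\le e^2.
\end{equation}

\subsubsection{A randomized concentration inequality}

\begin{lemma}\label{lem:conc}
For any finite collection of functions $G_l,G_l'$ of the assignment,
\[
\P\Big(|F-x|\le\sum_l|G_lG_l'|\Big)\lesssim\Lambda+\sum_l\|G_l\|\,\|G_l'\|.
\]
\end{lemma}

\begin{proof}
Discard products with a factor that is identically zero, and rescale the other factors so that $\|G_l\|=\|G_l'\|$. The function $G=\{\sum_l(G_l^2+G_l'^2)\}^{1/2}$ has $G^2\ge\sum_l|G_lG_l'|$ and $\|G\|^2\le2\sum_l\|G_l\|\|G_l'\|$. It suffices to show that $\P(|F-x|\le G^2)\lesssim\Lambda+\|G\|^2$. We may assume $G\le1$, because $\P(G>1)\le\|G\|^2$ and truncation does not increase the norm.

Let $\delta=2\sw{\psi(\Delta S)}\lesssim\Lambda$. The claim is trivial if $\delta>1$, so assume $\delta\le1$. Put $\Gamma_\delta=\sw{(\Delta S)^2\I\{|\Delta S|\le\delta\}}_Z$. Since $u^2\I\{|u|>\delta\}\le\psi(u)/\delta$, we have $\E\Gamma_\delta\ge1/2$. The bound \eqref{eq:dG} also holds for $\Gamma_\delta$, so Lemma~\ref{lem:mart}(a) gives
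\begin{equation}\label{eq:Gtail}
\P(\Gamma_\delta<1/4)+\E(\Gamma\,\I\{\Gamma>2\})\lesssim\Lambda.
\end{equation}

For $0<h\le2$ define $f_h(u)=\operatorname{sgn}(u)\min(|u|,h)\min\{1,(3-|u|)_+\}$. This function is $2$-Lipschitz in $u$ and $1$-Lipschitz in $h$. It satisfies $|f_h(u)|\le h\I\{|u|\le3\}$, and $f_h'(u)\ge\I\{|u|\le h\}-h$ almost everywhere. Take $H=G^2+\delta\le2$. On $\{|F-x|\le3\}$ we have $|S|\le3+2x$, so \eqref{eq:ibp} yields
\begin{align*}
(3+2x)\E H&\ge\E\{Sf_H(F-x)\}\\
&\ge\sw{\Delta S\{f_H(F-x+\Delta S)-f_H(F-x)\}}-\sw{|\Delta S|(2|\Delta R|+|\Delta H|)}\\
&\ge\E\big(\Gamma_\delta\I\{|F-x|\le G^2\}\big)-\E(H\Gamma)-\sw{|\Delta S|(2|\Delta R|+|\Delta H|)}.
\end{align*}
By \eqref{eq:Gtail}, $\E(H\Gamma)\le2\E H+2\E(\Gamma\I\{\Gamma>2\})\lesssim\Lambda+\|G\|^2$. By exchangeability,
\[
\sw{|\Delta S|\,|\Delta H|}=2\sw{|\Delta S|\,|\Delta G|\,G}\le\sw{(\Delta G)^2}+\E(G^2\Gamma)\lesssim\Lambda+\|G\|^2.
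\]
With \eqref{eq:dR}, we obtain $\E(\Gamma_\delta\I\{|F-x|\le G^2\})\lesssim\Lambda+\|G\|^2$. The first part of \eqref{eq:Gtail} completes the proof.
\end{proof}

\subsubsection{Normal approximation with the unbiased lower bound}

\begin{lemma}\label{lem:be}
$|\P(F\le x)-\Phi(x)|\lesssim\Lambda$.
\end{lemma}

\begin{proof}
Put $\zeta=\min(1,\tilde e)+\I\{|F-x|\le C_1\tilde e\}$. We first show that
\begin{equation}\label{eq:zeta}
\sw{e^2\zeta}\lesssim\Lambda.
\end{equation}
Fix distinct $i,j\in b$, let $e_{ij}=|a_i|+|a_j|+r_b$, and use the coupling of Section~\ref{sec:couple}. With probability at least $1/2$, independently of $Z^*$, both $|a_{i'}|$ and $|a_{j'}|$ are at most $2r_b$. On that event each of the two swaps changes $A_b$ by $\lesssim e_{ij}$ and changes $F$ by $\lesssim e_{ij}+A_b$. So for some $C_2\lesssim1$,
\[
\P(|F-x|\le C_1\tilde e\mid I=i,J=j)\le2\P\{|F-x|\le C_2(e_{ij}+A_b)\}\lesssim\Lambda+e_{ij}.
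\]
The last step uses \eqref{eq:A} and Lemma~\ref{lem:conc} with a constant second factor. The probability is also at most one, so $\sw{e^2\zeta}\lesssim\sw{\psi(\tilde e)}+\Lambda\sw{e^2}$. Now \eqref{eq:env} gives \eqref{eq:zeta}.

Let $f(u)=\Phi(u\wedge x)\{1-\Phi(u\vee x)\}/\varphi(u)$. It solves Stein's equation
\[
f'(u)=uf(u)+\I\{u\le x\}-\Phi(x),
\]
which we also use to define $f'(x)$. By Lemma 2.3 of \citet{CGS}, $0<f\le1$, $|f'|\le1$, and $uf(u)$ is increasing with $|uf(u)|\le1$. The function $f$ increases to the left of $x$ and decreases to the right, so $uf'(u)\le0$ outside $[0,x]$. Hence $uf(u)$ is $(1+x)$-Lipschitz. It follows that
\begin{equation}\label{eq:fprime}
|f'(u)-f'(F)|\lesssim\zeta\quad\text{for all $u$ between $F$ and $F+\Delta F$}.
\end{equation}
Stein's equation gives
\[
\P(F\le x)-\Phi(x)=\E\{(1-\Gamma)f'(F)\}+\E\{\Gamma f'(F)-Sf(F)\}-\E\{Rf(F)\}.
\]
We bound the three terms in absolute value.

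The first is $\lesssim\sw{e^2\zeta}$ by Lemma~\ref{lem:mart}(c), \eqref{eq:dG} and \eqref{eq:fprime}.

For the second, \eqref{eq:ibp} gives
\[
\E\{Sf(F)\}=\sw{\Delta S(\Delta S+\Delta R)\int_0^1f'(F+y\Delta F)\,dy},
\]
so this term is $\lesssim\sw{e^2\zeta}+\sw{|\Delta S||\Delta R|}$.

The third is $\lesssim|\cov\{Y,f(F)\}|+\E\chi(Y-1)$. Since $|\Delta f(F)|\lesssim\min(1,\tilde e)$, Lemma~\ref{lem:mart}(b) bounds the covariance by a multiple of $\sw{\chi(\Delta Y)}+\sw{\psi(\tilde e)}$.

All of these quantities are $\lesssim\Lambda$ by \eqref{eq:env}, \eqref{eq:Y}, \eqref{eq:dR} and \eqref{eq:zeta}.
\end{proof}

\subsubsection{The proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Step 1: the random denominators.} Let $D_z=\hat W_z-1$ and $N_z=Q(X^{(z)})^{1/2}$. Write $\nu_b^2=\sum_{i\in b}(w_i^\circ)^2/(n_b-1)$. Then $\kappa^2=\sum_b\kappa_b^2$, where $\kappa_b^2=n_b\nu_b^2/(\pi_{b1}\pi_{b0})$. Stratum $b$ contributes $(1-\pi_{bz})^2\kappa_b^2$ to $\var D_z$. It contributes the same amount to $\E N_z^2$ if $b\in\Bs$, and $(1-\pi_{bz})\kappa_b^2$ if $b\in\Bl$.

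The quantity $Q_b(X^{(z)})^{1/2}$ is a symmetric seminorm of the $n_{bz}$ entries in arm $z$, and it gives each coordinate vector length one. A swap replaces one of those entries, so $|\Delta N_z|\le|w_I-w_J|/\pi_{bz}=|\Delta D_z|$. With \eqref{eq:ibp}, these facts give $\|D_z\|,\|N_z\|\le\sqrt2\kappa$ and $\|U_z\|\le\sqrt2\omega$. Therefore
\[
H=2\sum_{z=0,1}|U_z|(|D_z|+N_z)
\]
has $\E H\lesssim\eta$, and it is a sum of products that contributes $\lesssim\eta$ to the bound in Lemma~\ref{lem:conc}.

The event $E_1=\{\max_z|D_z|\le1/2\}$ fails with probability at most $\min(1,8\kappa^2)\lesssim\eta$. On $E_1$ we have $|\epsilon_z|\le2|U_z|$. Since $\epsilon_z-U_z=-\epsilon_zD_z$, and by \eqref{eq:plug},
\begin{equation}\label{eq:H}
|T-S|\le H,\qquad\big|\sqrt{\hat v}-V(t-T\bar w)^{1/2}\big|\le H\qquad\text{on }E_1.
\end{equation}

\emph{Step 2: the random centering.} Apply Proposition~\ref{prop:minorant} to the deterministic vector $t-x\bar w$, and use the resulting $Y$ to define $F$. Adding a multiple of $\bar w$ does not affect $Q_b$ for $b\in\Bl$. For $b\in\Bs$, put $\mu_b'=\mu_b-xW_b$, $\lambda_b=\sigma_b^2/(\sigma_b^2+\mu_b'^2)$ and $M_b=\sigma_b+|S_b|$. Then $\lambda_b|\mu_b'+S_b|\le M_b$, so
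\[
Q_b(t-T\bar w+\xi)\ge\lambda_b\{\mu_b'+S_b-(T-x)W_b\}^2\ge Y_b-2|T-x|W_bM_b.
\]
Let $M=\max_{b\in\Bs}M_b$, or zero if $\Bs$ is empty. As $\sum_bW_b=1$,
\begin{equation}\label{eq:center}
V(t-T\bar w)\ge Y-2|T-x|M.
\end{equation}

Define $G_1=\{\sum_{b\in\Bs}\min(1,M_b)^3\}^{1/2}$ and $G_2=\min(1,|Y-1|)^{3/4}$. For $b\in\Bs$ we have $M_b\lesssim r_b+A_b$, so \eqref{eq:env} gives $\sum_{b\in\Bs}k_b\E\min(1,M_b)^3\lesssim\Lambda$. Under a swap in $b\in\Bs$, $(\Delta G_1)^2$ is at most the sum of the old and new values of $\min(1,M_b)^3$. Also $k_b\ge1/2$ and $(\Delta G_2)^2\le\min(1,|\Delta Y|)^{3/2}$. With \eqref{eq:Y}, this shows that
\begin{equation}\label{eq:G12}
\|G_1\|^2+\|G_2\|^2\lesssim\Lambda.
\end{equation}
In particular, $E_2=\{1/4\le Y\le4,\ M\le1/(8+8x)\}$ fails with probability $\lesssim\Lambda$.

\emph{Step 3: the upper bound.} On $E_1\cap E_2$, \eqref{eq:H} and \eqref{eq:center} give
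\[
\sqrt{\hat v}\ge\sqrt Y-2|T-x|M/\sqrt Y-H\ge1+g(Y)-4M|T-x|-H.
\]
Put $\beta=4xM\le1/2$ and $c=xg(Y)-xH$. If $T>x\sqrt{\hat v}$, then $(T-x)+\beta|T-x|>c$. This forces $T-x>c/(1+\beta)$ when $c\ge0$, and $T-x>c/(1-\beta)$ when $c<0$. In both cases $T-x>c-2\beta|c|$. Using $S\ge T-H$, we obtain
\[
F-x>-(1+2x)H-8x^2M|g(Y)|.
\]
On $E_2$, $M|g(Y)|\le M^3+|g(Y)|^{3/2}\le G_1^2+G_2^2$. Hence, for some $C_3\lesssim1$,
\[
\P(T>x\sqrt{\hat v})\le\P(F>x)+\P\{|F-x|\le C_3(H+G_1^2+G_2^2)\}+\P(E_1^c)+\P(E_2^c).
\]
Lemma~\ref{lem:be} bounds the first term. Lemma~\ref{lem:conc}, Step 1 and \eqref{eq:G12} bound the second. This proves \eqref{eq:main}.

\emph{Step 4: constant effects.} Suppose $t=0$, and now take $Y$ from Proposition~\ref{prop:minorant} applied to the zero vector. Since $Y\le V(0)$ and both have mean one, $Y=V(0)$. On $E_1\cap\{1/4\le Y\le4\}$ we have $\sqrt{\hat v}\le1+g(Y)+q|T|+H$. As $q\le1$,
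\[
T-x\sqrt{\hat v}\ge F-x-(1+2x)H-xq|S|.
\]
The lower bound follows from Lemmas~\ref{lem:conc} and \ref{lem:be}, because $\|S\|=\sqrt2$. Changing the signs of all outcomes gives the statements for $\tau-\hat\tau$.
\end{proof}

\subsection{Theorem~\ref{thm:asym}}

\begin{proof}
(a) Lemma~\ref{lem:be} with $Y\equiv1$, applied to $S$ and $-S$, shows that $S\xrightarrow{d}\mathcal N(0,1)$. Since $\E H\to0$ and $\P(E_1)\to1$, \eqref{eq:H} gives $T-S\xrightarrow{p}0$. Take $x=0$ in Step 2 above. By \eqref{eq:G12}, $Y\xrightarrow{p}1$ and $M\xrightarrow{p}0$. Now \eqref{eq:H} and \eqref{eq:center} give $\sqrt{\hat v}\ge1-o_p(1)$.

(b) On $E_1$, $|\sqrt{\hat v}-V(t)^{1/2}|\le H+q|T|=o_p(1)$. It remains to treat $V(t)=Q(\xi)+2Q(t,\xi)+Q(t)$, where $Q(\cdot,\cdot)$ is the bilinear form of $Q$. As in Step 4, $Q(\xi)$ equals its own lower bound, so $\E|Q(\xi)-1|\lesssim\Lambda^{2/3}$.

For $\lambda>0$, let $Y_\pm$ be the lower bounds for $V(\pm\lambda t)$. Then
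\[
2\lambda|Q(t,\xi)|\le\lambda^2Q(t)+|Q(\xi)-Y_+|+|Q(\xi)-Y_-|.
\]
Take expectations, use $\E Q(t)=\theta^2$, and optimize over $\lambda$. This gives $\E|Q(t,\xi)|\lesssim\theta\Lambda^{1/3}=o(1+\theta^2)$.

The term $Q_b(t)$ is deterministic for $b\in\Bs$. For $b\in\Bl$ it is the within-arm sum of squares of $t$, which is at most $n_bh_b^2$, plus the two sample variances, each of mean $h_b^2$. Its mean is $n_bh_b^2$, so $\E|Q_b(t)-n_bh_b^2|=2\E\{Q_b(t)-n_bh_b^2\}_+\le4h_b^2$. Also $0\le Q_b(t)\le2n_bh_b^2$. Thus $\var Q_b(t)\le4n_bh_b^4$, and $\var Q(t)\le4\theta^2\max_{b\in\Bl}h_b^2=o\{(1+\theta^2)^2\}$.
\end{proof}

\subsection{Theorem~\ref{thm:iff}}

We use Cram\'er's theorem: if a sum of independent random variables is normal, then each summand is normal or constant \citep[Section XV.8]{Feller}. The last step below follows the zero-bias approach to the Lindeberg--Feller theorem of \citet{Goldstein}.

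\begin{proof}
Lemma~\ref{lem:be} and Proposition~\ref{prop:minorant} show that (i) implies (ii), and (ii) contains (iii). Since $r_b^2/2\le\sigma_b^2/m_b\le2r_b^2$, the second part of (iv) says that $\max_br_b\to0$.

\emph{(iii) implies (iv).} Suppose $S$ is asymptotically standard normal and, along a subsequence, some stratum $b$ has $r_b\ge c>0$. As $k_br_b^2\le1$, both $m_b$ and $r_b$ are bounded. Pass to a subsequence on which $m_b=m$ is fixed, $\sigma_b^2\to v>0$, and $S_b$ and $S-S_b$ converge in law. The two limits are independent and centered, with variances at most $v$ and $1-v$. Their sum is standard normal, so $S_b\xrightarrow{d}\mathcal N(0,v)$.

This forces $n_b\to\infty$, since otherwise $S_b$ would have an atom of mass bounded away from zero along a subsequence. If the $\pi_{bz}$ are bounded away from zero, we already have a contradiction. In that case normality alone implies (iv), as the last sentence of the theorem requires.

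In general, the empirical law of the scores in $b$ is tight, and we may assume that it converges. Because $n_b\to\infty$, the $m$ scores in the smaller arm converge jointly to independent draws from the limit. Their sum is $\pm S_b$, so that limit is $\mathcal N(0,v/m)$. If $b\in\Bs$, then $Q_b(\xi)=S_b^2$. If $b\in\Bl$, then $Q_b(\xi)$ is at least $m/4$ times the sample variance of those $m\ge2$ scores. Along a further subsequence, $Q_b(\xi)$ is thus bounded below by a variable whose limit is a positive multiple of a chi-squared variable.

On the other hand, (iii) gives $\E\{1-Q(\xi)\}_+\to0$. Since $\E Q(\xi)=1$, we have $\E|Q(\xi)-1|\to0$. Conditioning on the assignment in $b$ gives $\E|Q_b(\xi)-\sigma_b^2|\to0$. This contradicts the unbounded support of the chi-squared law.

\emph{(iv) implies (i).} Interchanging the arms of a stratum and negating its scores changes neither $S$ nor $\Lambda$. We may therefore assume that $\pi_{b1}\le1/2$ for all $b$. We first claim that
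\begin{equation}\label{eq:negl}
\max_i\E\min(1,Z_i|a_i|)\to0.
\end{equation}
If not, along a subsequence some cluster $i$, in stratum $b$, has $\pi_{i1}\ge c$ and $|a_i|\ge c$. Its score is bounded, since $\pi_{i1}\pi_{i0}a_i^2\le1$. If $Z_i=1$, swap $i$ with a uniformly chosen control $l\in b$; otherwise do nothing. The resulting value $S'$ of the statistic is independent of $Z_i$, and $S=S'+Z_i(a_i-a_l)$. Since $\E(Z_ia_l^2)\le2r_b^2\to0$, a further subsequence represents $\mathcal N(0,1)$ as an independent sum with a nondegenerate two-point summand. This contradicts Cram\'er's theorem and proves \eqref{eq:negl}.

In the coupling of Section~\ref{sec:couple},
\[
|S(Z^*)-S(Z)-a_i|\le Z_i|a_i|+Z_j|a_j|+|a_{i'}|+|a_{j'}|.
\]
By \eqref{eq:negl} and $\max_br_b\to0$, the right side tends to zero in probability, uniformly in $(b,i,j)$. Define a probability law for $(b,I,J)$ by $\tilde\P(A)=\sw{(\Delta S)^2\I_A}$, and let $y$ be independent and uniform on $[0,1]$. Write $\iota=\sqrt{-1}$. Since $\Delta S=a_J-a_I$, \eqref{eq:ibp} and the coupling give, for each real $s$,
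\begin{align*}
\E\{S\exp(\iota sS)\}&=\iota s\sw{(\Delta S)^2\exp\{\iota s(S+y\Delta S)\}}\\
&=\iota s\,\E\exp(\iota sS)\;\tilde\E\exp[\iota s\{(1-y)a_I+ya_J\}]+o(1).
\end{align*}
As $\E S^2=1$, the left side tends to $\iota s\exp(-s^2/2)$. Hence $(1-y)a_I+ya_J\to0$ in $\tilde\P$-probability.

An affine function whose absolute value exceeds $\epsilon$ at $0$ exceeds $\epsilon/3$ in absolute value on at least half of $[0,1]$. Thus $\tilde\P(|a_I|>\epsilon)\to0$ for every $\epsilon>0$. Finally,
\[
\tilde\P(I=i)=\frac{k_b}{2n_b(n_b-1)}\sum_{j\in b}(a_i-a_j)^2\ge\frac12\pi_{i1}\pi_{i0}a_i^2,
\]
so $\Lambda\le\epsilon+2\tilde\P(|a_I|>\epsilon)$. This proves (i).
\end{proof}

\subsection{Remark~\ref{rmk:compare}}

\begin{proof}
Let $U_{bz}$ be the contribution of stratum $b$ to $U_z$. Theorem 1 of \citet{WH} assumes overlap and a Lindeberg condition for the independent vectors $(U_{b1},U_{b0})$. The condition is relative to the smallest eigenvalue of the covariance matrix of $(U_1,U_0)$, which is at most $\sigma^2/2$. It therefore implies $S/\sigma\xrightarrow{d}\mathcal N(0,1)$ and
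\[
\max_b(\var U_{b1}+\var U_{b0})=o(\sigma^2).
\]
Hence statement (iv) of Theorem~\ref{thm:iff} holds, and $\Lambda\to0$. It also follows that $\omega^2=o(B\sigma^2)$ and, by overlap, $\max_bh_b^2=o(\sigma^2)$.

Let $\bar w_b=W_b/n_b$ and $A=\sum_bn_b\bar w_b^2$. The conditions for their Theorem 2 include $n_b\bar w_b^2=O(A/B)$ and $\sum_{i\in b}(w_i^\circ)^2=O(n_b\bar w_b^2)$, uniformly in $b$, and bounded $n_b$ on $\Bs$. Then $A\le\max_b\bar w_b=O(\sqrt{A/B})$, so $A=O(1/B)$. Both $\kappa^2$ and $q^2$ are $O(A)$. Thus $q\to0$, $\eta\to0$, and $m_*$ is bounded.
\end{proof}

\subsection{Proposition~\ref{prop:sharp}}

\begin{proof}
(a) Take $B$ pairs with equal weights, each containing the outcomes $y_{i1}=y_{i0}=1$ and $y_{i1}=y_{i0}=-1$. Then $T/\sigma=R_B/\sqrt B$, where $R_B$ is a sum of $B$ independent signs. Also $\Lambda=1/(2\sqrt B)$ and $\hat v=\sigma^2-T^2/B\le\sigma^2$.

For an integer $k\to\infty$, let $B$ be the largest integer below $k^2/x^2$ with the parity of $k$. Then $0<k-x\sqrt B=O(1/k)$. The Edgeworth expansion at lattice midpoints \citep[Section XVI.4]{Feller} gives
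\[
\P(T>x\sqrt{\hat v})\ge\P(R_B\ge k)=1-\Phi\Big(\frac{k-1}{\sqrt B}\Big)+o(B^{-1/2})=1-\Phi(x)+\frac{\varphi(x)+o(1)}{\sqrt B}.
\]

(b) Take $2K$ pairs and put $c=1/(4K)$. In the first $K$ pairs, both weights are $c$ and $\gamma_{i1}=\gamma_{i0}=\pm c/(4\sqrt K)$, with opposite signs for the two clusters. In the other pairs, the weights are $3c/2$ and $c/2$, and $\gamma_{i1}=-\gamma_{i0}$ equals $-\beta c$ for the heavier cluster and $\beta c$ for the lighter. The outcomes $y_{iz}=\gamma_{iz}/w_i$ are bounded, and $\rho_1=\rho_0=0$.

The scores are $\pm c/\sqrt K$ in the first group and zero in the second. Thus $\sigma=c$, $\Lambda=1/(2\sqrt K)$ and $S=cG_{1K}$, where $G_{1K}$ is a standardized sum of $K$ independent signs. In the second group, let $s_b=1$ if the heavier cluster is treated and $s_b=-1$ otherwise. Put $s_b=0$ in the first group, and let $G_{2K}=K^{-1/2}\sum_bs_b$. Direct calculation gives
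\[
D_1=-D_0=c\sqrt K\,G_{2K},\qquad U_1=U+S/2,\qquad U_0=U-S/2,\qquad U=-2\beta c\sqrt K\,G_{2K}.
\]
So $\kappa=1/(2\sqrt K)$ and $\eta=\kappa(8\beta^2K+1/2)^{1/2}\to\sqrt2\beta$. Moreover,
\[
\frac Tc=\frac{S-2D_1U}{c(1-D_1^2)}=\frac{G_{1K}+\beta G_{2K}^2}{1-D_1^2},\qquad\sqrt K(\hat\rho_1+\hat\rho_0)=-\beta G_{2K}+o_p(1).
\]
By \eqref{eq:plug}, $\hat v=\sum_b\{S_b-TW_b-(\hat\rho_1+\hat\rho_0)cs_b\}^2$. The vector $(TW_b)_b$ has length $|T|/\sqrt{2K}=o_p(c)$, and $S_bs_b=0$ for every $b$. Hence $\hat v/c^2=1+\beta^2G_{2K}^2+o_p(1)$, which proves the stated limit.

Conditioning on $G_2$ and expanding in $\beta$, the limiting upper tail probability is
\[
1-\E\Phi\big\{x(1+\beta^2G_2^2)^{1/2}-\beta G_2^2\big\}=1-\Phi(x)+\beta\varphi(x)+\beta^2x\varphi(x)+O(\beta^3).
\]
The lower tail probability is the same expression with $-\beta$ in place of $\beta$. Both remaining claims follow.
\end{proof}

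\end{document}
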